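# An Integral Envelope Theorem and a Sharp Phase Rule in Convex Vector Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the optimal values of a vector program respond to finite changes of a parameter. The program is feasible and jointly convex in the decision and the parameter, and its objective is a bounded map into a Banach space. No smoothness or second order condition is imposed. Along any given segment of parameters, and for almost every scalar weight, the optimal value of each criterion is absolutely continuous. Its derivative is square integrable and equals the derivative of the Lagrange multiplier with respect to the weight of that criterion. With $d$ real parameters, and for almost every weight, the set of optimal values has dimension at least $k\ge1$ only on a set of zero $(d-2k)$-dimensional measure, and nowhere if $2k\ge d$. Finally, consider the error of a criterion at $\varepsilon$-optimal solutions, maximized over a compact set of parameters and averaged over the weights. It is $O(\varepsilon^{1/4})$ for $d=1$, it is $O(1/\log(1/\varepsilon))$ for $d=2$, and it need not tend to zero for $d\ge3$. Examples show that these exponents and rates are optimal.

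**Key words:** Envelope Theorem; Convex Vector Programming; Set-valued Map; Saddle Function; Error Bound; Morse–Sard Theorem.

## 1 Introduction

The envelope theorem of Hotelling [1] and Samuelson [2] expresses the derivative of an optimal value through a Lagrange multiplier. Its modern scalar form, due to Milgrom and Segal [3], asks nothing of the solution map and is an integral formula, so it accounts for finite changes of the parameter.

Vector versions were developed by Tanino [4], by Balbás, Fernández and Jiménez Guerra [5], and by Jiménez Guerra, Melguizo and Muñoz [6]. García and Melguizo Padial [7] considered the whole set $\Phi(p)$ of objective values which minimize a positive operator $T$, and computed its contingent derivative from a multiplier and the sensitivity of that multiplier. Their theorem assumes a differentiable selection of solutions and a derivable multiplier map. Later results, such as [8, 9], are also infinitesimal and rest on regularity hypotheses. This leaves two questions. Does an envelope formula recover finite changes of $\Phi$? How large can the sets $\Phi(p)$ be?

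Something is known when the weight $T$ is chosen outside a null set. For a fixed parameter, the optimal value is then unique [10]. For finite dimensional convex programs, it is differentiable at almost every parameter, by the theory of monotone operators [11, 12]. These facts do not answer the questions, since jumps occur precisely at the parameters which they discard.

We answer both questions for feasible, jointly convex programs with bounded objective, and for almost every scalar weight.

- Theorem 3.4 is an integral envelope theorem along any given segment of parameters. It bounds the mean square sensitivity of a criterion by the range of that criterion times the range of the multiplier. No other condition number appears.
- Theorem 3.6 is a phase rule. With $d$ parameters, optimal sets of dimension $k\ge 1$ occur only in codimension at least $2k$, and only if $2k<d$. For comparison, when the parameters enter the objective linearly, the bound of Bernard and Contreras [13] is $k\le d$.
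- Theorem 3.7 determines how accurately approximate solutions locate the optimal values at all parameters of a compact set at once. The optimal mean rates are $\varepsilon^{1/4}$ for $d=1$ and $1/\log(1/\varepsilon)$ for $d=2$.

We borrow several ideas. In the smooth case, exchanging the derivatives in the weight and in the parameter is Hotelling's reciprocity relation. We use Minty's parametrization [14], and the area estimate in Lemma 2.1 belongs to the theory of Alberti and Ambrosio [15]. For two objectives, uniqueness at every parameter is a statement about segments on a convex surface which are parallel to a fixed plane. Such segments were studied by Larman and Rogers [16] and, together with higher dimensional balls, by Pavlica and Zajíček [17], and we claim no novelty for that special case. Lemma 2.2 follows the Morse–Sard arguments of [18, 19], and Example 3.10 uses a construction of Whitney's type [20]. To our knowledge, the three theorems in the generality stated are new, as is the sharp planar estimate of Lemma 2.3.

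Section 2 fixes the notation and proves three lemmas of real analysis. Section 3 contains the theorems, an application to action minimizing measures, and the examples which show optimality.

## 2 Notation and preliminaries

### 2.1 Definition of the problem

Let $X$ and $Z$ be real vector spaces, let $Y$ and $P$ be Banach spaces, and let $Y_+\subset Y$ and $Z_+\subset Z$ be convex cones. Let $D\subset X$ be convex and let $V\subset P$ be open and convex. Suppose that $f:D\to Y$ is $Y_+$-convex and that $g:D\times V\to Z$ is $Z_+$-convex in the pair $(x,p)$. For $p\in V$ we consider

$$\left.\begin{array}{c}\text{Min}\ f(x)\\ x\in D,\quad g(x,p)\in -Z_+\end{array}\right\}\ (1_p)$$

Affine equality constraints correspond to $Z_+=\{0\}$.

Let $I$ be $\{1,\dots,m\}$ or $\{1,2,\dots\}$. Fix functionals $T_0$ and $T_j$, $j\in I$, in $Y^*$ which are nonnegative on $Y_+$, together separate the points of $Y$, and satisfy $\sum_j\|T_j\|<\infty$. Such a family exists whenever $Y$ is separable and $Y_+$ is closed and pointed. We call $y_j:=T_jy$ the $j$-th *criterion* of $y\in Y$. The *weights* are

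$$T^t:=T_0+\sum_{j\in I}t_jT_j,\qquad t\in\Omega:=(0,1)^I .$$

Each $T^t$ is strictly positive on $Y_+\setminus\{0\}$, so a feasible minimizer of $T^tf$ is efficient. These are the $T$-optimal solutions of [5, 7] for real valued $T$.

The set $\Omega$ carries the product topology and the product Lebesgue measure $\mathbb P$. For $Y=\mathbb R^m$ with its usual order, one can take $T_0=0$ and let the $T_j$ be the coordinates. "Almost every weight" then has its ordinary meaning.

We write $|\cdot|$ for the Euclidean norm and for outer Lebesgue measure, and $\mathcal H^s$ for Hausdorff measure. For a subset of $Y$, $\dim$ denotes the dimension of its affine hull.

### 2.2 Some tools from real analysis

**Lemma 2.1.** *Let $a<0$ and $b>1$, and let $w(s,r)$ be Lipschitz on $(0,1)\times(a,b)$, concave in $s$ and convex in $r$. Suppose that on $(0,1)^2$ the derivatives $w_s$ and $w_r$, where they exist, lie in intervals of lengths $R$ and $L$. Then the distribution $G=\partial_s\partial_rw$ is a square integrable function, $\iint_{(0,1)^2}G^2\le RL$, and the following statements hold.*

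*(i) For almost every $s$, the difference quotients defining $w_s(s,r)$ converge uniformly in $r\in[0,1]$, and $w_s(s,r)=w_s(s,0)+\int_0^rG(s,u)\,du$.*

*(ii) For almost every $r$, those defining $w_r(s,r)$ converge uniformly in $s\in(0,1)$, and $w_r(s,r)=w_r(\frac12,r)+\int_{1/2}^sG(u,r)\,du$.*

*Proof.* Let $Q\subset(0,1)^2$ be a compact rectangle. For large $n$, let $w^n$ be the sum of a mollification of $w$ at scale $1/n$ and $(r^2-s^2)/(2n)$. The Jacobian matrix of $(-w^n_s,w^n_r)$ has positive definite symmetric part, so this map is injective on $Q$. Its determinant is

$$(w^n_{sr})^2-w^n_{ss}w^n_{rr}\ge (w^n_{sr})^2,$$

and its image lies in a rectangle with sides $R+1/n$ and $L+1/n$. Hence $\iint_Q(w^n_{sr})^2\le(R+1/n)(L+1/n)$. Weak compactness in $L^2$ and exhaustion give the stated bound. The same argument, using the Lipschitz constant, gives $G\in L^2((0,1)\times(a,b))$. Passing to the limit, we also obtain

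$$w(s+h,r)-w(s,r)=w(s+h,0)-w(s,0)+\int_s^{s+h}\!\!\int_0^rG .$$

Almost every $s$ is both a point of differentiability of $w(\cdot,0)$ and a Lebesgue point of the Bochner integrable map $s\mapsto G(s,\cdot)\in L^1(0,1)$. Dividing by $h$ at such a point proves (i). The proof of (ii) is symmetric. $\square$

**Lemma 2.2.** *Let $A\subset\mathbb R^d$ be bounded, and let $\tau:A\to\mathbb R^k$ satisfy $|\tau(z)-\tau(z')|\le C|z-z'|^2$. For almost every $s\in\mathbb R^k$, the set $\tau^{-1}(s)$ is empty if $d\le2k$, and is $\mathcal H^{d-2k}$-null if $d>2k$.*

*Proof.* Extending $\tau$ by continuity, we may assume that $A$ is compact. Let $z$ be a density point of $A$ and let $N\in\mathbb N$. If $z'\in A$ is close enough to $z$, each point $z+\frac iN(z'-z)$, $0<i<N$, is within $|z'-z|/N$ of $A$. The resulting chain gives $|\tau(z')-\tau(z)|\le9C|z'-z|^2/N$. Thus $|\tau(z')-\tau(z)|=o(|z'-z|^2)$.

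Fix $0<\eta<1$. By the $5r$-covering lemma, the density points can be covered by balls $B_i$ of radii $r_i<1$ such that $\operatorname{diam}\tau(A\cap B_i)\le\eta r_i^2$ and $\sum r_i^d$ is bounded independently of $\eta$. The rest of $A$ is null. We cover it by balls with $\sum r_i^d\le\eta$, for which $\operatorname{diam}\tau(A\cap B_i)\le4Cr_i^2$. The two families together satisfy

$$\sum_i r_i^{d-2k}\,|\tau(A\cap B_i)|\le C'\eta,$$

with $C'$ independent of $\eta$. If $d\le2k$, this sum bounds $|\tau(A)|$. If $d>2k$, it bounds, up to a constant, the upper integral in $s$ of the $(d-2k)$-dimensional Hausdorff content of $\tau^{-1}(s)$. Let $\eta\to0$. $\square$

The next lemma is a quantitative version for $k=1$. For $0<\varepsilon<1/2$, put

$$\omega_1(\varepsilon):=\varepsilon^{1/4},\qquad\omega_2(\varepsilon):=\frac1{\log(1/\varepsilon)}.$$

**Lemma 2.3.** *Let $d\in\{1,2\}$, and let $S\subset[-1,1]^d\times\mathbb R$ satisfy $|s-s'|\le|z-z'|^2+\varepsilon$ for all $(z,s),(z',s')\in S$. Then the projection of $S$ onto $\mathbb R$ has outer measure at most $C\omega_d(\varepsilon)^2$, where $C$ is an absolute constant.*

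*Proof.* For $d=1$, cover $[-1,1]$ by at most $3/\sqrt\varepsilon$ intervals of length $\sqrt\varepsilon$. Each contributes a set of diameter at most $2\varepsilon$.

Let $d=2$. Choose points $(z_i,s_i)\in S$ such that $s_0<\dots<s_N$ is a maximal $2\varepsilon$-separated subset of the projection. The measure to be estimated is at most $4\varepsilon(N+1)$, so we may assume that $N\ge4$. The points $a_i=z_i/\sqrt\varepsilon$ satisfy

$$|a_i-a_j|^2\ge|i-j|. \tag{1}$$

In particular, $N\le8/\varepsilon$. On $\mathbb R^2$ define

$$\rho(z)=\min_i|z-a_i|,\qquad h(z)=\min_i\big(i+3|z-a_i|^2\big).$$

By (1), $i-j\le2|z-a_i|^2+2|z-a_j|^2$. It follows that $|h(z)-i|\le3|z-a_i|^2$ for every $i$. It also follows that an index $j$ attaining $h(z)$ satisfies $|z-a_j|^2\le5\rho(z)^2$. Hence $|\nabla h|\le14\rho$ almost everywhere.

For $n\ge1$ with $4^n\le N$, let $\alpha_n$ be the infimum of

$$4^{-n}\,\big|\{h\in H,\ \rho\le2^n\}\big|$$

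over the closed intervals $H\subset[0,N]$ of length $4^n$. An interval of length $4$ contains some $[i-1,i+1]$, and the corresponding set contains the disc of radius $1/2$ about $a_i$. Thus $\alpha_1\ge\pi/16$. We claim that

$$240\,\alpha_n\ge\sum_{l=1}^{n-1}\sqrt{\alpha_l}. \tag{2}$$

Fix $H$ of length $4^n$ and put $E=\{h\in H,\ \rho\le2^n\}$. Given $1\le l<n$, divide $H$ into $4^{n-l-1}$ intervals $H'$ of length $4^{l+1}$. For each $H'$, choose a $4^{-l}$-Lipschitz function $\chi$, with values in $[0,1]$, which is supported in the interior of $H'$ and equals $1$ on the concentric interval of length $4^l$. Set

$$u=\chi(h)\,\min\{1,(2-2^{-l}\rho)^+\}.$$

This function is Lipschitz, with compact support in $\{h\in \operatorname{int}H',\ \rho\le2^{l+1}\}$. Moreover,

$$\|u\|_{L^2}\ge2^l\sqrt{\alpha_l},\qquad|\nabla u|\le14\cdot4^{-l}\rho+2^{-l}\mathbf 1_{\{\rho\ge2^l\}}\le15\cdot4^{-l}\rho .$$

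Apply the planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ and sum over $H'$. This gives

$$4^n\sqrt{\alpha_l}\le60\int_E2^{-l}\rho\,\mathbf 1_{\{\rho\le2^{l+1}\}}.$$

The sum of these integrands over $l$ is at most $4$, which proves (2).

By induction, (2) gives $\alpha_n\ge(n/960)^2$. Take the largest $n$ with $4^n\le N$. The set $\{\rho\le2^n\}$ has area at least $4^n\alpha_n$ and lies in a square of side $8/\sqrt\varepsilon$. Therefore $N\log^2N\le C/\varepsilon$. Either $N\le\varepsilon^{-1/2}$ or $\log N\ge\frac12\log(1/\varepsilon)$, and in both cases $4\varepsilon(N+1)\le C'\omega_2(\varepsilon)^2$. $\square$

## 3 Sensitivity analysis

**Definition 3.1.** *Let $v(t,p)$ be the infimum of $T^tf$ over the feasible set of $(1_p)$.*

*(i) For $\varepsilon\ge0$, put*

$$\Phi_t^\varepsilon(p):=\{f(x):x\text{ is feasible for }(1_p),\ T^tf(x)\le v(t,p)+\varepsilon\}.$$

*The perturbation map is $\Phi_t:=\Phi_t^0$.*

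*(ii) The dual perturbation map $\Psi_t(p)\subset P^*$ is the subdifferential of $v(t,\cdot)$ at $p$.*

If the data are differentiable and $z^*$ is a Kuhn–Tucker multiplier at a solution $x$, then $z^*\circ\partial_pg(x,p)\in\Psi_t(p)$. Thus $\Psi_t$ plays the role of the scalar part of the premultipliers of [7]. Besides convexity, our only assumption is the following one, which is in force throughout this section.

**Hypothesis 3.2.** *Every program $(1_p)$, $p\in V$, is feasible, and $f(D)$ is bounded.*

The function $v$ is then bounded, concave in $t$ and convex in $p$. Hence it is locally Lipschitz in $p$, uniformly in $t$. The sets $\Psi_t(p)$ are nonempty, and they are uniformly bounded when $p$ ranges over a compact set. Since

$$|v(t,p)-v(t',p)|\le\sup_D\|f\|\sum_j\|T_j\|\,|t_j-t'_j|,$$

the function $v$ is continuous on $\Omega\times V$. We put $R_j:=\sup_DT_jf-\inf_DT_jf$, so that $\sum_jR_j<\infty$.

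For a finite set $J\subset I$, let $\partial^\varepsilon_Jv(t,p)$ be the convex set of all $c\in\mathbb R^J$ such that

$$v(t',p)\le v(t,p)+\langle c,t'_J-t_J\rangle+\varepsilon$$

whenever $t'\in\Omega$ agrees with $t$ outside $J$.

**Proposition 3.3.** *The following statements hold.*

*(i) If $y\in\Phi_t^\varepsilon(p)$, then $(y_j)_{j\in J}\in\partial_J^\varepsilon v(t,p)$.*

*(ii) Let $t$ and $t'$ agree outside $J$, and let $\lambda\in\Psi_t(p)$ and $\lambda'\in\Psi_{t'}(p')$. If $\partial_J^\varepsilon v(t,p)$ and $\partial_J^\varepsilon v(t',p')$ contain a common closed ball of diameter $\delta$, then*

$$\delta\,|t_J-t'_J|\le(\lambda-\lambda')(p-p')+2\varepsilon. \tag{3}$$

*Proof.* Statement (i) follows from $v(t',p)\le T^{t'}y$.

Statement (ii). For $c$ and $c'$ in the ball,

$$\begin{aligned}v(t',p')+\lambda'(p-p')&\le v(t',p)\le v(t,p)+\langle c,t'_J-t_J\rangle+\varepsilon,\\ v(t,p)+\lambda(p'-p)&\le v(t,p')\le v(t',p')+\langle c',t_J-t'_J\rangle+\varepsilon.\end{aligned}$$

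Adding these inequalities gives $\langle c-c',t_J-t'_J\rangle\le(\lambda-\lambda')(p-p')+2\varepsilon$. Now maximize over $c$ and $c'$. $\square$

We can now prove the envelope theorem.

**Theorem 3.4.** *Fix $p_0,p_1\in V$, and put $q=p_1-p_0$ and $p_r=p_0+rq$. Let $L$ be the length of an interval containing $\Psi_t(p_r)(q)$ for all $t\in\Omega$ and $r\in[0,1]$.*

*(i) For every $j\in I$ and almost every $(t,r)$, the set $\Psi_t(p_r)(q)$ is a singleton and remains one as $t_j$ varies, and the derivative*

$$G_j(t,r):=\frac{\partial}{\partial t_j}\Psi_t(p_r)(q)$$

*exists. It satisfies*

$$\int_\Omega\int_0^1G_j(t,r)^2\,dr\,d\mathbb P(t)\le R_jL. \tag{4}$$

*(ii) For almost every $t$, the following holds for all $r\in[0,1]$ and $j\in I$. The derivative $\varphi_j(t,r):=\frac{\partial v}{\partial t_j}(t,p_r)$ exists, the set $\Phi_t(p_r)$ has at most one element $y$, this element satisfies $y_j=\varphi_j(t,r)$, and*

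$$\varphi_j(t,r)-\varphi_j(t,0)=\int_0^r\frac{\partial}{\partial t_j}\Psi_t(p_u)(q)\,du. \tag{5}$$

*Proof.* Fix $j$ and all the coordinates of $t$ except $s=t_j$. The function $w(s,r)=v(t,p_r)$ satisfies the hypotheses of Lemma 2.1, on an $r$-interval slightly larger than $[0,1]$, with constants $R_j$ and $L$. Indeed, it is an infimum of affine functions of $s$ with slopes in $T_jf(D)$, and $\Psi_t(p_r)(q)=\{w_r(s,r)\}$ wherever $w_r$ exists.

On each such slice, Lemma 2.1(ii) identifies $G_j$ with $G$ almost everywhere. The integral bound of the lemma gives (4), and Lemma 2.1(i) gives (5). We pass from the slices to $\Omega$ by Fubini's theorem. The sets involved are Borel: since $v$ is continuous, the uniform convergence in Lemma 2.1, the differentiability of the limits, and (5) can all be tested with rational arguments. We then intersect over the countably many indices $j$.

Finally, Proposition 3.3(i) gives $y_j=\varphi_j(t,r)$ for every $y\in\Phi_t(p_r)$. Two elements of this set therefore have the same criteria and the same image under $T^t$. They also have the same image under $T_0$, so they coincide. $\square$

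**Remark 3.5.** Summing (4) over $j$ shows that, for almost every $t$, the curve $r\mapsto(\varphi_j(t,r))_j$ belongs to $W^{1,2}([0,1];\ell^2(I))$. If $Y$ is finite dimensional and the optima are attained, then $r\mapsto\Phi_t(p_r)$ is a single-valued $W^{1,2}$ curve in $Y$. It is thus Hölder continuous of exponent $1/2$ and derivable almost everywhere. For infinite dimensional $Y$ we do not claim absolute continuity in the norm of $Y$. The exceptional set of weights may depend on the segment.

From now on, $P=\mathbb R^d$. The next theorem treats all parameters simultaneously.

**Theorem 3.6.** *There is a $G_\delta$ set $\Omega_0\subset\Omega$ of full measure such that, for all $t\in\Omega_0$ and $k\ge1$, the set*

$$S_k(t):=\{p\in V:\dim\Phi_t(p)\ge k\}$$

*is empty if $2k\ge d$, and is $\mathcal H^{d-2k}$-null if $2k<d$. In particular, if $d\le2$ and $t\in\Omega_0$, then $\Phi_t(p)$ has at most one element for every $p\in V$.*

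*Proof.* Let $p\in S_k(t)$. The differences of elements of $\Phi_t(p)$ span a subspace of $\operatorname{Ker}T^t$ of dimension at least $k$. The functionals $T_j$, $j\in I$, separate the points of this kernel, so some $k$ of them are linearly independent on that subspace. Let $J$ be the set of their indices. By Proposition 3.3(i), the convex set $\partial_J^0v(t,p)$ contains a closed ball $B$ with rational centre and positive rational radius.

Exhaust $V$ by countably many compact sets $Q$. It suffices to prove the assertion, for each of the countably many triples $(J,B,Q)$, with $S_k(t)$ replaced by

$$E_t=\{p\in Q:B\subset\partial_J^0v(t,p)\}.$$

The graph of $t\mapsto E_t$ is closed, by the continuity of $v$. Since $Q$ is compact, an open set containing $E_t$ also contains $E_{t'}$ for $t'$ near $t$. Hence the set of $t$ for which $E_t$ is empty is open, and so is the set for which $E_t$ has Hausdorff content less than a given number. The weights for which the assertion holds therefore form a $G_\delta$ set.

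To see that this set has full measure, fix the coordinates of $t$ outside $J$. Consider the bounded set

$$A=\{p+\lambda:\ t_J\in(0,1)^J,\ p\in E_t,\ \lambda\in\Psi_t(p)\}.$$

For two of its points, $z=p+\lambda$ and $z'=p'+\lambda'$, inequality (3) gives

$$0\le(\operatorname{diam}B)\,|t_J-t'_J|\le\langle\lambda-\lambda',p-p'\rangle\le\tfrac14|z-z'|^2.$$

In particular, $|p-p'|\le|z-z'|$. Thus $t_J=\tau(z)$ and $p=\pi(z)$ are well defined functions of $z$, the map $\tau$ satisfies the hypothesis of Lemma 2.2, and $\pi$ is $1$-Lipschitz. Since $E_t=\pi(\tau^{-1}(t_J))$, the assertion holds for almost every $t_J$. Fubini's theorem completes the proof. $\square$

We now make the case $d\le2$ quantitative. For a compact set $Q\subset V$, define

$$\Delta_j(t,\varepsilon):=\sup\big\{|y_j-y'_j|:\ p,p'\in Q,\ |p-p'|\le\varepsilon,\ y\in\Phi^\varepsilon_t(p),\ y'\in\Phi^\varepsilon_t(p')\big\}.$$

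This is the worst error in the $j$-th criterion when both the optimization and the parameter are accurate to within $\varepsilon$.

**Theorem 3.7.** *Let $d\in\{1,2\}$. Choose $K\ge5$ such that $|p|+|\lambda|\le K$ for all $p\in Q$, $t\in\Omega$ and $\lambda\in\Psi_t(p)$. There is an absolute constant $C$ such that, for $0<\varepsilon<1/2$ and $\delta>0$,*

$$\mathbb P\{\Delta_j(\cdot,\varepsilon)>\delta\}\le\frac{CK^2R_j\,\omega_d(\varepsilon)^2}{\delta^2},\qquad\int_\Omega\Delta_j(t,\varepsilon)\,d\mathbb P(t)\le CK\sqrt{R_j}\;\omega_d(\varepsilon),$$

*where the measure and the integral are understood as outer ones.*

*Proof.* Put $\varepsilon'=(1+2K)\varepsilon$. Every $v(t,\cdot)$ is $K$-Lipschitz on $Q$. By Proposition 3.3(i), the numbers $y_j$ and $y'_j$ in the definition of $\Delta_j$ therefore both belong to $\partial^{\varepsilon'}_{\{j\}}v(t,p)$.

Starting at its left endpoint, place consecutive closed intervals $B$ of length $\delta$ inside $[\inf_DT_jf,\sup_DT_jf]$. There are at most $R_j/\delta$ of them. If $\Delta_j(t,\varepsilon)>2\delta$, then $t$ belongs to one of the closed sets

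$$\Omega_B=\{t:\ B\subset\partial^{\varepsilon'}_{\{j\}}v(t,p)\text{ for some }p\in Q\}.$$

Fix $B$ and the coordinates of $t$ other than $t_j$. For all $t$ and $p$ as in this definition, and all $\lambda\in\Psi_t(p)$, form the pairs

$$\big((p+\lambda)/K,\ \delta t_j/K^2\big).$$

By (3) and the inequality $2(1+2K)\le K^2$, these pairs satisfy the hypothesis of Lemma 2.3. Fubini's theorem gives $\mathbb P(\Omega_B)\le CK^2\omega_d(\varepsilon)^2/\delta$. Summing over $B$ and replacing $\delta$ by $\delta/2$ proves the first estimate. The second follows from $\int_0^\infty\min\{1,a^2/\delta^2\}\,d\delta=2a$. $\square$

Since $X$ and $Y$ may be infinite dimensional, the results apply to programs over measures. Mañé [21] proved generic uniqueness of the action minimizing measure in one prescribed homology class. Theorem 3.6 deals with all classes at once.

**Corollary 3.8.** *Let $\mathcal L$ be a Tonelli Lagrangian on a closed connected manifold $M$ with first Betti number $d\ge1$. Let $(u_j)_{j\ge1}\subset C^\infty(M)$ have dense span in $C(M)$ and satisfy $\sum_j\|u_j\|_{C^j}<\infty$. For almost every $t$, the Lagrangian $\mathcal L+\sum_jt_ju_j$ has exactly one minimizing measure in every class of $H_1(M,\mathbb R)$ if $d\le2$, and in every class outside an $\mathcal H^{d-2}$-null set if $d\ge3$.*

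*Proof.* We use the following facts from [21, 22]. The minimizing measures of class $p$ are the minimizers of the action over the holonomic probability measures on $TM$ with rotation vector $p$. Holonomic measures form a convex set which does not depend on the Lagrangian, and the rotation vector is affine on it. Minimizers exist for every $p$, and the minimal action is a finite convex function of $p$. By Mather's graph theorem, a minimizer of class $p$ is determined by its projection $\bar\mu$ onto $M$.

Let $V$ be a ball in $H_1(M,\mathbb R)$. Let $D$ consist of the holonomic measures with $\int\mathcal L\,d\mu\le N$, where $N$ is so large that $D$ contains all minimizers for $p\in V$ and $t\in\Omega$. Take

$$Y=\mathbb R\times C(M)^*,\qquad Y_+=\mathbb R_+\times\{0\},\qquad f(\mu)=\Big(\int\mathcal L\,d\mu,\ \bar\mu\Big),$$

with $T_0(a,\nu)=a$ and $T_j(a,\nu)=\int u_j\,d\nu$. The constraint prescribes the rotation vector. Apply Theorem 3.6 with $k=1$ to a sequence of balls exhausting $H_1(M,\mathbb R)$. $\square$

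The remaining examples show that the theorems are sharp. Except in Example 3.11, they have the form

$$\text{Min}\ (x_0,\xi)\quad\text{subject to}\quad\xi\in\Xi,\quad F(\xi,p)\le x_0\le N, \tag{6}$$

with $T^t(x_0,\xi)=x_0+\langle t,\xi\rangle$. Here $\Xi$ is compact and convex, $V=(-2,2)^d$, $N>\sup|F|$, and $D=[-N,N]\times\Xi$. The scalar problem is to minimize $\langle t,\xi\rangle+F(\xi,p)$ over $\Xi$.

**Example 3.9** (Joint convexity is needed). Let $d=1$, $\Xi=[0,1]$ and $F(\xi,p)=-p\xi$. Each program is linear. For every $t$, however, the optimal $\xi$ jumps from $0$ to $1$ at $p=t$ and has derivative zero elsewhere. Both (5) and Theorem 3.6 fail.

**Example 3.10** (The dimension $d-2k$ is optimal). Let $d>2k\ge2$. Put $\ell_0=\sigma_0=1$ and, for $n\ge1$,

$$N_n=2^{n+4k},\qquad M_n=16N_n^2,\qquad\ell_n=\frac{\ell_{n-1}}{2N_n},\qquad\sigma_n=\frac{\sigma_{n-1}}{M_n}.$$

Then $\sigma_{n-1}=(\ell_n/\ell_1)^2$. Choose maps $\kappa_n:\{0,\dots,N_n-1\}^d\to\{0,\dots,M_n-1\}^k$ all of whose fibres have $16^{-k}N_n^{d-2k}$ elements. Let $A\subset[0,1]^d$ be the compact set of points

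$$a=\sum_n2\ell_nb_n,\quad b_n\in\{0,\dots,N_n-1\}^d,\qquad\text{and put}\quad\tau(a)=\sum_n\sigma_n\kappa_n(b_n).$$

If the digits of $a$ and $a'$ first differ at place $n$, then $|a-a'|\ge\ell_n$ and $|\tau(a)-\tau(a')|\le\sqrt k\,\sigma_{n-1}$. Hence $|\tau(a)-\tau(a')|\le C_0|a-a'|^2$, with $C_0=\sqrt k\,\ell_1^{-2}$.

Given $t\in(0,1)^k$, fix an expansion $t=\sum\sigma_nc_n$, and choose the $b_n$ independently and uniformly in $\kappa_n^{-1}(c_n)$. This defines a probability measure on $\tau^{-1}(t)$ which gives mass at most $C^n\ell_n^{d-2k}$ to any set of diameter less than $\ell_n$. Now $\log(1/\ell_n)$ has order $n^2$, while $\log(\ell_n/\ell_{n+1})=O(n)$. The mass distribution principle shows that $\tau^{-1}(t)$ has Hausdorff dimension at least $d-2k$.

In (6), let $\Xi$ be the unit ball of $\mathbb R^k$ and take the convex function

$$F(\xi,p)=\max_{a\in A}\big[C_0(2\langle a,p\rangle-|a|^2)-\langle\tau(a),\xi\rangle\big].$$

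The estimate for $\tau$ gives $F(\xi,a)=C_0|a|^2-\langle\tau(a),\xi\rangle$ for $a\in A$. Thus every $\xi\in\Xi$ is optimal when $p\in\tau^{-1}(t)$. For *every* weight, $S_k(t)$ has Hausdorff dimension at least $d-2k$. Taking $k=1$ and $Q=[0,1]^d$, we also obtain $\Delta_1(t,\varepsilon)=2$ for all $t$ and $\varepsilon$ whenever $d\ge3$.

For the last two examples, let $\Pi_{\delta,\theta}$ be the piecewise affine interpolant of $\xi^2/2$ at the nodes $\delta(\theta+\mathbb Z)$. It is convex, and its slope on each piece is the midpoint of that piece. If $\{u\}$ denotes the fractional part of $u=\xi/\delta-\theta$, then $\Pi_{\delta,\theta}(\xi)=\frac12\xi^2+\frac12\delta^2\{u\}(1-\{u\})$. Consequently,

$$|\Pi_{\delta,\theta}-\Pi_{\delta,\theta'}|\le\delta^2|\theta-\theta'|. \tag{7}$$

**Example 3.11** (The exponent $2$ in (4) is optimal). For $0<\delta\le1/2$, let

$$F_\delta(\xi,p)=\Pi_{\delta,0}(\xi+\delta p)+(p-\delta\xi/2)^2.$$

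Fix $t\in(0,1)$. The unique minimizer $\xi_\delta(p)$ of $t\xi+F_\delta(\xi,p)$ is determined by

$$0\in t+\partial\Pi_{\delta,0}(\xi+\delta p)-\delta p+\delta^2\xi/2.$$

It is continuous and piecewise affine in $p$, with slopes $2/\delta$ and $-\delta$, and it satisfies $|\xi_\delta(p)+t|\le\delta$.

Choose an integer $i$ such that $c=t/\delta+i+\frac12\in[-\frac12,\frac12]$. Every $\xi$ with $(1+\delta^2/2)\xi+\delta c\in[i\delta,(i+1)\delta]$ is the minimizer at $p=c+\delta\xi/2$. Thus $\xi_\delta$ increases by at least $\delta/2$ on a subinterval of $[-1,1]$ of length at most $\delta^2/2$.

Put $\delta_n=2^{-n^2}$. With $N$ large and $V=(-2,2)$, consider

$$\text{Min}\ \Big(x_0,\sum_{n\ge1}2^{-n}\xi_n\Big)\quad\text{subject to}\quad|\xi_n|\le2,\quad|x_0|\le N,\quad\sum_{n\ge1}2^{-n}F_{\delta_n}(\xi_n,p)\le x_0 .$$

For the weight $(1,t)$, the optimal value of the second objective is $\sum2^{-n}\xi_{\delta_n}(p)$. On the interval associated with $\delta_n$, it increases by at least

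$$2^{-n-1}\delta_n-\frac{\delta_n^2}{\delta_{n-1}}-2\delta_{n+1}\ge2^{-n-2}\delta_n$$

for large $n$. For *every* weight, this function fails to be Hölder continuous of any exponent greater than $1/2$. It therefore belongs to no space $W^{1,s}(-1,1)$ with $s>2$.

**Example 3.12** (The rates $\omega_1$ and $\omega_2$ are optimal). Suppose that $A\subset Q=[0,1]^d$ is finite, that $\delta\le1$, and that $1/\gamma$ is a positive integer. Suppose also that $\theta$ maps $A$ onto $\gamma\mathbb Z\cap[0,1)$ and satisfies

$$\delta^2|\theta(a)-\theta(a')|\le|a-a'|^2. \tag{8}$$

In (6), take $\Xi=[-3,3]$ and

$$F(\xi,p)=\max_{a\in A}\big[2\langle a,p\rangle-|a|^2+\Pi_{\delta,\theta(a)}(\xi)\big].$$

For $d\le2$, Theorem 3.7 applies with $R_1=6$ and $K=5$. By (7) and (8), $F(\cdot,a)=|a|^2+\Pi_{\delta,\theta(a)}$ for $a\in A$.

Given $t$, some $\Pi_{\delta,\theta(a)}$ has a piece, contained in $\Xi$, whose slope is within $\delta\gamma$ of $-t$. Consecutive slopes differ by $\delta$, so the scalar problem at $p=a$ attains its minimum on this piece. The whole piece is $\delta^2\gamma$-optimal. Hence $\Delta_1(t,\varepsilon)\ge\delta$ for every $t$, provided that $\varepsilon\ge\delta^2\gamma$.

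For $d=1$, take

$$n=\lceil\varepsilon^{-1/2}\rceil,\qquad A=\{0,\tfrac1n,\dots,\tfrac{n-1}n\},\qquad\theta(a)=a,\qquad\gamma=\tfrac1n,\qquad\delta=n^{-1/2}.$$

Then (8) holds, $\delta^2\gamma\le\varepsilon$, and $\delta$ has order $\varepsilon^{1/4}$.

For $d=2$, take $n=\lceil\log_4(1/\varepsilon)\rceil$, $\gamma=4^{-n}$ and $\delta=1/(2n)$. For digits $b_i,c_i\in\{0,1\}$, put

$$a=\sum_{i=1}^n\frac{n-i+1}{n}\,2^{-i}(b_i,c_i),\qquad\theta(a)=\sum_{i=1}^n4^{-i}(2b_i+c_i).$$

If the digits of $a$ and $a'$ first differ at place $i$, then $|a-a'|\ge2^{-i}/n$ and $|\theta(a)-\theta(a')|\le4^{1-i}$. Thus (8) holds, $\delta^2\gamma\le\varepsilon$, and $\delta$ has order $1/\log(1/\varepsilon)$.

In both dimensions, and for every $\varepsilon$, the mean bound of Theorem 3.7 is therefore attained, up to an absolute constant, by a linear program.
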